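\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Ec}{\mathcal E}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title[Sharpness of von Neumann's inequality for tensors]
{Sharpness of von Neumann's inequality for tensors of unbounded size is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Von Neumann's inequality for matrices is attained for every pair of singular spectra. Chr\'etien and Wei extended the inequality to the higher-order singular values of real tensors. We prescribe these values for two tensors of order three, and let some of them, in two of the modes, be repeated $m$ times and divided by $\sqrt m$. We prove that no algorithm can decide whether the inequality is attained for some $m$, and that the best bound valid for all $m$ is not computable from the data. For fixed spectra the question is decidable, and we show that it is NP-hard. These results come from an encoding of orthogonality relations between subspaces in the spectra of two tensors. The undecidability also uses the theorem $\mathrm{MIP}^*=\mathrm{RE}$.
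\end{abstract}

\maketitle

\section{Introduction}
This paper asks how large the scalar product of two tensors can be, given their singular values. For two matrices the answer is von Neumann's inequality \cite{vN},
\[
\langle X,Y\rangle\le\langle\sigma(X),\sigma(Y)\rangle ,
\]
which is attained for every pair of spectra. The inequality and its attainment are the basis of Lewis's formulas for the conjugates and subdifferentials of unitarily invariant functions \cite{Lewis}.

With the same applications in view, Chr\'etien and Wei \cite{CW} considered the mode-$d$ spectra $\sigma^{(d)}$ of \cite{DDV}. They proved that
\begin{equation}\label{cw}
\langle\Xc,\Yc\rangle\le\min_d\ \langle\sigma^{(d)}(\Xc),\sigma^{(d)}(\Yc)\rangle ,
\end{equation}
and described the pairs for which equality holds in all modes at once. They then applied this to symmetric and orthogonally decomposable tensors \cite{CW2}. A full analogue of the matrix theorem would say for which spectra the minimum in \eqref{cw} is attained, and would give the sharp bound for the other spectra.

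The problem for a single tensor suggests that such an answer might exist. Which spectra occur was asked in \cite{HU}, and the question is equivalent to a quantum marginal problem, see \cite{Kramer}. For complex unit tensors of a given format, the squared spectra form a polytope whose inequalities are known \cite{Klyachko}, and membership in it is in $\mathrm{NP}\cap\mathrm{coNP}$ \cite{BCMW}. There are also semidefinite certificates that rule out given spectra in all dimensions at once \cite{HW}.

We show that the problem for two tensors has no effective solution that is uniform in the dimension, already in order three. Our main result is Theorem \ref{main}. It concerns spectra in which some singular values of the second and third modes are repeated $m$ times and divided by $\sqrt m$. It states that no algorithm can tell whether \eqref{cw} is attained for some $m$ or is off by a given amount for every $m$. Hence every algorithm that produces bounds valid for all $m$ fails, for some spectra, to improve on \eqref{cw}, although an improvement exists. The gap is small and depends on the spectra. When $m$ is fixed, the question is decidable by quantifier elimination, and Theorem \ref{np} shows that it is NP-hard.

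Both results follow from Theorem \ref{enc}, which encodes an arbitrary system of orthogonality relations between subspaces of given dimensions in the spectra of two tensors. The undecidability itself comes from the theory of nonlocal games, where it goes back to Slofstra \cite{Slofstra}; we use the version with a gap due to Ji, Natarajan, Vidick, Wright and Yuen \cite{MIP}. The passage from games to orthogonality relations follows \cite{MRV}, and the graph used for NP-hardness follows \cite{Peeters}. Our use of second-order perturbations is in the spirit of \cite{KKR}. The contribution of this paper is the encoding.

\section{Main facts about tensors and their spectra}
\subsection{Notations and operations}
Tensors are real and of order three. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices and tensors. The standard basis is $(e_i)$, and $\lambda(A)$ lists the eigenvalues of a symmetric matrix $A$ in nonincreasing order. Projections are orthogonal projections. We use the inequalities of Weyl and Ky Fan freely, see \cite{Bhatia}.

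The matricization $\Xc_{(d)}$ of $\Xc\in\Rb^{n_1\times n_2\times n_3}$ has as its $n_d$ rows the slices obtained by fixing the $d$th index. The operator
\[
R(\Xc)=\Xc_{(2)}^t\Xc_{(2)}
\]
acts on $\Rb^{n_1}\otimes\Rb^{n_3}$. Writing $\Tr_1$ and $\Tr_3$ for the partial traces over $\Rb^{n_1}$ and $\Rb^{n_3}$, we have
\begin{equation}\label{partial}
\Xc_{(1)}\Xc_{(1)}^t=\Tr_3R(\Xc),\qquad \Xc_{(3)}\Xc_{(3)}^t=\Tr_1R(\Xc).
\end{equation}

\subsection{The spectrum}
\subsubsection{The sharp bound}
Let $\sigma^{(d)}(\Xc)$ be the nonincreasing list of singular values of $\Xc_{(d)}$, and let $\sigma(\Xc)$ be the triple of these lists. Lists that differ only by trailing zeros are identified. A triple $s=(s^{(1)},s^{(2)},s^{(3)})$ is \emph{feasible} if it equals $\sigma(\Xc)$ for some $\Xc$. For feasible $s$ and $t$, set
\begin{align*}
V(s,t)&=\max\{\langle\Xc,\Yc\rangle:\ \sigma(\Xc)=s,\ \sigma(\Yc)=t\},\\
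B(s,t)&=\min_d\ \langle s^{(d)},t^{(d)}\rangle .
\end{align*}
The maximum is over all common formats. It exists, because one can always take for $n_d$ the sum of the lengths of $s^{(d)}$ and $t^{(d)}$. Thus $V$ is the smallest function of the two spectra that bounds the scalar product, and \eqref{cw} reads $V\le B$.

\subsubsection{Repeated singular values}
A \emph{pattern} $\bs$ consists of three finite lists of positive numbers with rational squares, in which some entries of the second and third lists are marked. It is presented to an algorithm by these squares and marks. For an integer $m\ge1$, let $\bs[m]$ be obtained by replacing each marked entry $x$ with $m$ copies of $x/\sqrt m$, and sorting. This does not change the Euclidean norms of the lists.

A pair of patterns $(\bs,\bt)$ is \emph{admissible} if $\bs[m]$ and $\bt[m]$ are feasible for every $m$, and
\[
B(\bs[m],\bt[m])=\langle\bs[m]^{(2)},\bt[m]^{(2)}\rangle
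\]
is a number $B(\bs,\bt)$ that does not depend on $m$.

\subsection{Two lemmas on matrices}
\begin{lemm}\label{stab}
Let $X$ and $Y$ have singular values $s$ and $t$, let $X=\sum_as_ax_az_a^t$ be a singular value decomposition, and set $\widetilde Y=\sum_at_ax_az_a^t$. Assume that $s-\kappa t$ is nonnegative and nonincreasing for some $\kappa>0$. If $\langle X,Y\rangle\ge\langle s,t\rangle-\gamma$, then $\|Y-\widetilde Y\|^2\le2\gamma/\kappa$.
\end{lemm}
\begin{proof}
Von Neumann's inequality gives $\langle X-\kappa\widetilde Y,Y\rangle\le\langle s-\kappa t,t\rangle$. Hence $\langle\widetilde Y,Y\rangle\ge\|t\|^2-\gamma/\kappa$, while $\|Y\|=\|\widetilde Y\|=\|t\|$.
\end{proof}

\begin{lemm}\label{pert}
Let $A$ be symmetric, with $A_{ii}-A_{i+1,i+1}\ge g>0$ for all $i$, and with off-diagonal part $Z$ satisfying $\|Z\|\le g/4$. Then
\[
|\lambda_i(A)-A_{ii}|\le2\|Z\|^2/g ,
\]
and $\lambda_i(A)$ is simple, with a unit eigenvector within $2\|Z\|/g$ of $e_i$.
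\end{lemm}
\begin{proof}
By Weyl's inequality, $\lambda=\lambda_i(A)$ is within $g/4$ of $A_{ii}$, so it is simple. Let $C$ be $A$ without its $i$th row and column, and let $z$ be the $i$th column without its $i$th entry. By Weyl's inequality again, the eigenvalues of $C$ are at distance at least $g/2$ from $\lambda$. So an eigenvector has $i$th coordinate $1$ and remaining coordinates $(\lambda I-C)^{-1}z$, and $\lambda-A_{ii}=z^t(\lambda I-C)^{-1}z$. Both bounds follow.
\end{proof}

\subsection{Nonlocal games}
A \emph{game} consists of a finite set of questions, a set of answers $\{1,\dots,\ell\}$, a rational probability distribution $\pi$ on pairs of questions, and, for each pair $(x,y)$, a set $\Lambda_{xy}$ of rejected pairs of answers. A \emph{strategy} is a family of projections $P_{x,a}$ on some $\mathbb C^\nu$, $1\le\nu<\infty$, with $\sum_aP_{x,a}=I$ for every question $x$. Its \emph{loss} is
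\[
\sum_{x,y}\pi(x,y)\sum_{(a,b)\in\Lambda_{xy}}\frac1\nu\tr(P_{x,a}P_{y,b}).
\]
We use $\mathrm{MIP}^*=\mathrm{RE}$ in its synchronous form.

\begin{theo}[\cite{MIP}; see also the main theorem of \cite{BCV}]\label{mip}
There is an algorithm that assigns a game to each Turing machine, with the following property. If the machine halts, some strategy has loss $0$. If it does not halt, every strategy has loss at least $1/2$.
\end{theo}

\section{Main Results}
\subsection{The main theorems}
\begin{theo}\label{main}
No algorithm, given an admissible pair of patterns $(\bs,\bt)$ and a rational $\gamma>0$, distinguishes the following two cases:
\begin{itemize}
\item[(i)] $V(\bs[m],\bt[m])=B(\bs,\bt)$ for some $m$;
\item[(ii)] $V(\bs[m],\bt[m])\le B(\bs,\bt)-\gamma$ for every $m$.
\end{itemize}
More precisely, no recursively enumerable set of triples $(\bs,\bt,\gamma)$ contains all admissible triples of type \textup{(ii)} and none of type \textup{(i)}.
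\end{theo}

\begin{coro}\label{cor}
The following statements hold for admissible pairs of patterns.
\begin{enumerate}
\item Suppose that an algorithm lists, for each pair, rational upper bounds on $\sup_mV(\bs[m],\bt[m])$. Then there is a pair for which this supremum is smaller than $B(\bs,\bt)$ but no listed bound is. In particular, no algorithm computes the supremum to a prescribed accuracy.
\item When \textup{(i)} holds, the least such $m$ is not bounded by any computable function of the pair.
\item It is undecidable whether, for some $m$, the weighted nuclear norm $F_m=\langle\bt[m]^{(2)},\sigma^{(2)}(\cdot)\rangle$ has a subgradient with spectrum $\bt[m]$ at some tensor with spectrum $\bs[m]$.
\end{enumerate}
\end{coro}

The next theorem concerns fixed spectra.

\begin{theo}\label{np}
Given feasible $s$ and $t$ with rational squares and a rational $\gamma>0$, it is NP-hard to distinguish $V(s,t)=B(s,t)$ from $V(s,t)\le B(s,t)-\gamma$. This holds even when $1/\gamma$ and the singular values are bounded by a polynomial in the lengths of the lists.
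\end{theo}

These statements carry over to every order $D\ge3$, by appending modes with a single nonzero singular value. They are consequences of the following encoding theorem.

\begin{theo}\label{enc}
Let a simple graph on $\{1,\dots,n\}$, an integer $q\ge2$, integers $r_1,\dots,r_n\in\{1,\dots,q-1\}$, and the reciprocal $\varepsilon$ of a positive integer be given. In time polynomial in $n$, $q$ and $1/\varepsilon$, one can compute an admissible pair $(\bs,\bt)$ and a rational $\gamma>0$ with the following properties for every $m\ge1$.
\begin{itemize}
\item[(a)] We have $V(\bs[m],\bt[m])=B(\bs,\bt)$ if there are projections $P_u$ of rank $r_um$ on $\Rb^{qm}$ such that $P_uP_v=0$ for every edge $\{u,v\}$.
\item[(b)] We have $V(\bs[m],\bt[m])\ge B(\bs,\bt)-\gamma$ only if there are projections $P_u$ of rank $r_um$ on $\Rb^{qm}$ such that $\|P_uP_v\|^2\le\varepsilon m$ for every edge $\{u,v\}$.
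\end{itemize}
The first list of each pattern has length $8n$. The entries of the patterns and $1/\gamma$ are bounded by a polynomial in $n$, $q$ and $1/\varepsilon$.
\end{theo}

\subsection{Proof of the encoding theorem}
The idea is the following. Equality in the second mode will make $R(\Xc)$ and $R(\Yc)$ share their spectral projections. The mode-$1$ spectra will force some of these to be close to products $y_iy_i^t\otimes P_i$, with $y_i$ not orthogonal to $y_j$ along the edges. Since distinct spectral projections are orthogonal, $P_i$ and $P_j$ must then be almost orthogonal.

Set $k=8n$. Throughout the proof, $O(x)$ denotes a quantity of norm at most $(kq)^Cx$, where $C$ is an absolute constant. In particular, the implied factor depends neither on $m$ nor on the small parameter
\[
\delta=\big(\varepsilon/(kq)\big)^{C_0}.
\]
Here $C_0$ is an absolute integer, large enough for the finitely many estimates below. We set $\gamma=\delta^{16}$.

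\subsubsection{The construction}
Write each $i\in\{1,\dots,k\}$ as $i=8u-7+c$ with $0\le c\le7$. Given projections $P_u$ of rank $r_um$ on $\Rb^{qm}$, set
\[
(Q_i,p_i)=\begin{cases}(P_u,\ r_u)&\text{if }c\in\{0,3,5,6\},\\(I-P_u,\ q-r_u)&\text{if }c\in\{1,2,4,7\}.\end{cases}
\]
Then $Q_i$ has rank $p_im$. These two sets of values of $c$ have the same size, sum and sum of squares (Prouhet's identity). Therefore, whatever the $P_u$ are,
\begin{equation}\label{prouhet}
\sum_iiQ_i=\Big(\frac12\sum_ii\Big)I,\qquad\sum_ii^2Q_i=\Big(\frac12\sum_ii^2\Big)I .
\end{equation}
Let $E$ be the set of pairs $\{8u-7,8v-7\}$ such that $\{u,v\}$ is an edge. Set
\begin{gather*}
w_i=ip_i,\qquad W=1+\sum_iw_i,\qquad L=8kW,\\
N=-\Diag(Li^2+w_i)_{i\le k},\qquad N'=-\delta^{-3}\Diag(i)_{i\le k}.
\end{gather*}

Let $h=|E|+2$, and identify $E$ with $\{1,\dots,h-2\}$. To each $f\in\{1,\dots,h\}$ we attach two numbers:
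\[
(c_f,\tau_f)=\begin{cases}(\delta,\ (i+j)/2)&\text{if }f=\{i,j\}\in E,\\(\delta^3,\ 1)&\text{if }f=h-1,\\(\delta^3,\ 2)&\text{if }f=h.\end{cases}
\]
A \emph{configuration} is a family of $k\times k$ matrices $M_1,\dots,M_h,G_1,\dots,G_k$ such that
\begin{itemize}
\item $M_f$ is a projection of rank $|j-i|$ for $f=\{i,j\}\in E$;
\item $M_{h-1}$, $M_h$ and all the $G_i$ are positive semidefinite with trace one.
\end{itemize}
It is \emph{exact} if $M_{h-1}$ and $M_h$ have rank one. These two matrices serve only to make the squared spectra rational. Each configuration defines
\begin{equation}\label{defA}
\begin{aligned}
A&=N+\sum_fc_fM_f+\sum_iw_iG_i,\\
A'&=N'+\sum_f\tau_fc_fM_f+\sum_iiw_iG_i .
\end{aligned}
\end{equation}
The traces of $A$ and $A'$ are rational and do not depend on the configuration. The matrix $A-N$ is positive semidefinite with trace at most $W$. So the off-diagonal part of $A$ has norm at most $W$, and Lemma \ref{pert} applies to $A$ with $g=L$. It applies to $A'$ with $g=\delta^{-3}/2$.

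We now fix a \emph{reference configuration}, denoted by stars. For $i\ne j$, let $\mu^*_{ij}$ be $1/2$ if $\{i,j\}\in E$ and $0$ otherwise, and set
\[
D_{ij}=L(j-i)^2-w_i-w_j,\qquad\theta_{ij}=\delta\mu^*_{ij}/D_{ij}.
\]
Note that $L/2\le D_{ij}\le L(j-i)^2$. Let $\Theta=(\theta_{ij})$, with zero diagonal, and let $\omega_i$ be the $i$th column of $(I+2\Theta)^{1/2}$. These are unit vectors, and
\begin{equation}\label{omega}
\omega_i=e_i+\Theta e_i+O(\delta^2),\qquad
\langle\omega_i,\omega_j\rangle=0\quad\text{if }i\ne j,\ \{i,j\}\notin E .
\end{equation}
Set $G_i^*=\omega_i\omega_i^t$ and $M_{h-1}^*=M_h^*=I/k$. For $f=\{i,j\}\in E$ with $i<j$, set
\begin{equation}\label{Mstar}
M_f^*=\sum_{i<l<j}e_le_l^t+\tfrac12(e_i+e_j)(e_i+e_j)^t .
\end{equation}
Let $A_*$ and $A'_*$ be the corresponding matrices \eqref{defA}. Choose rational vectors $\alpha$ and $\alpha'$ within $\delta^4$ of $\lambda(A_*)$ and $\lambda(A'_*)$, whose coordinates sum to $\tr A_*$ and $\tr A'_*$.

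Finally, set $b_f=k^2+1+2(h-f)$ for $1\le f\le h$, and
\[
b_0=b_1+2+|N_{kk}|+|N'_{kk}|,\qquad b=b_0+\dots+b_h .
\]
For an exact configuration, define
\begin{equation}\label{blocks}
\begin{aligned}
R_0&=b_0I+N,&R_f&=b_fI+c_fM_f,\\
R_0'&=b_0I+N',&R_f'&=b_fI+\tau_fc_fM_f\qquad(1\le f\le h).
\end{aligned}
\end{equation}
The eigenvalues of these matrices are rational and do not depend on the exact configuration. The squares of the entries of the two patterns are as follows, where $0\le f\le h$ and $1\le i\le k$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
&$\bs$&$\bt$\\\hline
mode $1$&$b+\alpha_i$&$b+\alpha_i'$\\
mode $2$, unmarked&eigenvalues of the $R_f$&eigenvalues of the $R_f'$\\
mode $2$, marked&$i$, repeated $p_i$ times&$i^2$, repeated $p_i$ times\\
mode $3$, unmarked&$\tr R_f$&$\tr R_f'$\\
mode $3$, marked&$\frac12\sum_ii$, repeated $q$ times&$\frac12\sum_ii^2$, repeated $q$ times
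\end{tabular}
\end{center}
All these numbers are $O(\delta^{-3})$ and can be computed in polynomial time.

Let $\Pi_1,\dots,\Pi_k$ be mutually orthogonal projections on $\Rb^k\otimes\Rb^{qm}$, of ranks $p_im$. Consider the operators
\begin{equation}\label{RR}
\begin{aligned}
R&=R_0\oplus\dots\oplus R_h\oplus\sum_i\frac im\,\Pi_i,\\
R'&=R_0'\oplus\dots\oplus R_h'\oplus\sum_i\frac{i^2}m\,\Pi_i
\end{aligned}
\end{equation}
on $\Rb^k\otimes(\Rb^{h+1}\oplus\Rb^{qm})$. In both, every eigenvalue of a summand is larger than every eigenvalue of the next summand. Moreover, $R$ and $R'$ have the same eigenspaces, in the same order. Let $(z_a)$ be common orthonormal eigenvectors in that order. The tensors whose mode-$2$ slices are $\bs[m]^{(2)}_az_a$ and $\bt[m]^{(2)}_az_a$ then satisfy
\begin{equation}\label{pair}
R(\Xc)=R,\qquad R(\Yc)=R',\qquad\langle\Xc,\Yc\rangle=\langle\bs[m]^{(2)},\bt[m]^{(2)}\rangle .
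\end{equation}
Furthermore, for the configuration with $G_i=\Tr_3\Pi_i/(p_im)$,
\begin{equation}\label{mode1}
\Tr_3R=bI+A,\qquad\Tr_3R'=bI+A'.
\end{equation}

\subsubsection{The ``if'' part}\label{ifpart}
We first correct the rounding in $\alpha$ and $\alpha'$. For $z\in[-1/k,1/k]^k$ with zero sum, let $M(z)$ be the projection onto the unit vector $(\sqrt{1/k+z_l})_l$. Take a configuration with $M_{h-1}=M_h=I/k$ for which $A$ and $A'$ have off-diagonal parts $O(\delta)$. Replace $M_{h-1}$ and $M_h$ with $M(z)$ and $M(z')$. Along the segment between the old and the new matrices, the eigenvectors are $e_i+O(\delta)$ by Lemma \ref{pert}. Differentiating the eigenvalues along this segment shows that $\lambda(A)$ and $\lambda(A')$ change by
\begin{equation}\label{tune}
\delta^3(z+z')+O(\delta^4)\qquad\text{and}\qquad\delta^3(z+2z')+O(\delta^4).
\end{equation}
The error terms are continuous in $(z,z')$, and have zero sum because the traces do not change.

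Apply this to the reference configuration. The equations $\lambda(A)=\alpha$ and $\lambda(A')=\alpha'$ take the form $(z,z')=\Psi(z,z')$, where $\Psi=O(\delta)$ is continuous and both of its components have zero sum. By Brouwer's theorem they have a solution. Hence there is an exact configuration with
\begin{equation}\label{exact}
G_i=\omega_i\omega_i^t,\qquad\lambda(A)=\alpha,\qquad\lambda(A')=\alpha'.
\end{equation}

Now let the $P_u$ be as in (a), and set $\Pi_i=\omega_i\omega_i^t\otimes Q_i$. These projections are mutually orthogonal: we have $Q_iQ_j=0$ if $\{i,j\}\in E$, and $\langle\omega_i,\omega_j\rangle=0$ for the other pairs. Take the tensors \eqref{pair} for the configuration \eqref{exact}. By \eqref{partial}, \eqref{mode1} and \eqref{prouhet}, their spectra are $\bs[m]$ and $\bt[m]$. They attain the mode-$2$ bound, so $V(\bs[m],\bt[m])=B(\bs[m],\bt[m])$.

\subsubsection{The pair is admissible}
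Take arbitrary projections $P_u$ of ranks $r_um$ and set $\Pi_i=e_ie_i^t\otimes Q_i$, so that $G_i=e_ie_i^t$. For any exact choice of the $M_f$, the tensors \eqref{pair} have the prescribed spectra in modes $2$ and $3$. To prove that $\bs[m]$ is feasible, it remains to choose the $M_f$ so that $\lambda(A)=\alpha$.

Start from $M_f=M_f^*$, and fix a spanning forest of the graph $(\{1,\dots,k\},E)$. For each edge $f=\{i,j\}$ of the forest, with $i<j$, replace the vector $(e_i+e_j)/\sqrt2$ in \eqref{Mstar} with
\[
\sqrt{1/2+z_f}\;e_i+\sqrt{1/2-z_f}\;e_j,\qquad|z_f|\le1/2 .
\]
By Lemma \ref{pert} and \eqref{omega},
\[
\lambda(A)-\lambda(A_*)=\delta\sum_fz_f(e_i-e_j)+O(\delta^2).
\]
Both $A$ and $A_*$ are block diagonal along the components of the graph, with the same block traces. By Weyl's inequality, their $i$th eigenvalue belongs to the block containing $i$. So the error term has zero sum on each component. The map $z\mapsto\sum_fz_f(e_i-e_j)$ is an isomorphism onto the space of such vectors, and its inverse is $O(1)$. Brouwer's theorem therefore gives $z$ with $\lambda(A)=\lambda(A_*)$. A second application, to \eqref{tune} with $z'=0$, gives an exact configuration with $\lambda(A)=\alpha$. The same argument for $A'$ shows that $\bt[m]$ is feasible.

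The number $\langle\bs[m]^{(2)},\bt[m]^{(2)}\rangle$ does not depend on $m$. It is the scalar product of two tensors with the prescribed mode-$3$ spectra, as we have just seen. It is also the scalar product of two tensors with the prescribed mode-$1$ spectra: repeat the construction of Section \ref{ifpart} with mutually orthogonal $Q_i$ of ranks $p_im$ in a larger space. By \eqref{cw}, it is the smallest of the three bounds. Hence $(\bs,\bt)$ is admissible, and (a) is proved.

\subsubsection{The ``only if'' part: first step}
Assume that $\sigma(\Xc)=\bs[m]$, $\sigma(\Yc)=\bt[m]$ and $\langle\Xc,\Yc\rangle\ge B(\bs,\bt)-\gamma$. We first show that $\Xc$ has the form used in the construction.

Restrict $R=R(\Xc)$ to the tensor product of the ranges of $\Xc_{(1)}$ and $\Xc_{(3)}$, which have dimensions $k$ and $h+1+qm$. For $0\le f\le h$, let $T_f$ be the projection onto the first $f+1$ eigenvectors of $\Tr_1R$. The projection $I\otimes T_f$ has rank $k(f+1)$. By the choice of the mode-$3$ spectrum, $\tr R(I\otimes T_f)$ equals the sum of the $k(f+1)$ largest eigenvalues of $R$. The next eigenvalue is strictly smaller. By the equality case of Ky Fan's maximum principle, $I\otimes T_f$ is the spectral projection of $R$ for these eigenvalues.

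Choose the basis of the first mode so that the first block of $R$ is diagonal and decreasing. Then $R$ has the form \eqref{RR}, with blocks \eqref{blocks}, for some projections $M_f$ and $\Pi_i$ of the required ranks. Together with $G_i=\Tr_3\Pi_i/(p_im)$, the $M_f$ form an exact configuration. By \eqref{mode1},
\begin{equation}\label{specA}
\lambda(A)=\alpha .
\end{equation}

Next, Lemma \ref{stab} applies to $\Xc_{(2)}$ and $\Yc_{(2)}$ with $\kappa=\delta^7$. Indeed, the lists $\bs[m]^{(2)}$ and $\bt[m]^{(2)}$, followed by a zero, drop at the same places. After an unmarked entry, the squares in the first list drop by at least $\delta^3$, and all squares are $O(\delta^{-3})$. So the drop of the second list is $O(\delta^{-6})$ times that of the first. After a marked entry, the drops are $(\sqrt i-\sqrt{i-1})/\sqrt m$ and $1/\sqrt m$, and this ratio is $O(1)$.

We obtain a tensor $\widetilde\Yc$ with $\|\Yc-\widetilde\Yc\|=O(\delta^{9/2})$, such that $R(\widetilde\Yc)$ is the operator $R'$ of \eqref{RR} for the same $M_f$ and $\Pi_i$. Both tensors have norm $O(\delta^{-3/2})$. By \eqref{partial}, \eqref{mode1} and Weyl's inequality, $\lambda(A')=\alpha'+O(\delta^3)$. Applying Lemma \ref{pert} to $A'$ and to $A'_*$ now gives
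\begin{equation}\label{diagY}
(A'-A'_*)_{ii}=O(\delta^3),\qquad i=1,\dots,k .
\end{equation}

\subsubsection{The ``only if'' part: second step}
We combine \eqref{specA} and \eqref{diagY} into one scalar identity. For real $x$, let $H_x=\Diag((l-x)^2)_{l\le k}$. Define the energy of the configuration by
\[
\Ec=\sum_iw_i\langle H_i,G_i\rangle+\delta\sum_{f\in E}\langle H_{\tau_f},M_f-M_f^*\rangle .
\]
Every term is nonnegative. This is clear for the first sum. For $f=\{i,j\}$ with $i<j$, the matrix $H_{\tau_f}$ differs from $\Diag((l-i)(l-j))_l$ by a multiple of $I$. The integer $(l-i)(l-j)$ is negative for $i<l<j$ and positive for $l\notin[i,j]$. Since $M=M_f$ is a projection with the same trace as $M_f^*$,
\begin{equation}\label{exc}
\begin{aligned}
\langle H_{\tau_f},M-M_f^*\rangle&\ge\sum_{i<l<j}(1-M_{ll})+\sum_{l\notin[i,j]}M_{ll}\\
&\ge\sum_{l\notin f}M_{ll}(1-M_{ll})=\sum_{l\notin f}\ \sum_{l'\ne l}M_{ll'}^2 .
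\end{aligned}
\end{equation}

Let $\Ec_*$ be the energy of the reference configuration. Let $Z$ and $Z_*$ be the off-diagonal parts of $A$ and $A_*$, and let $\Delta\in\Rb^k$ be the diagonal of $A-A_*$. By \eqref{omega} and \eqref{Mstar},
\[
\Ec_*=O(\delta^2),\qquad Z_*=O(\delta),\qquad(A_*)_{ii}=-Li^2+O(\delta).
\]
Expand $(l-x)^2=l^2-2xl+x^2$ in $\Ec-\Ec_*$. The terms $x^2$ disappear, because $G_i-G_i^*$ and $M_f-M_f^*$ have trace zero. Comparing with \eqref{defA} and using \eqref{diagY}, we get
\[
\Ec-\Ec_*=\sum_ll^2\Delta_l-2\sum_ll\,(A'-A'_*)_{ll}+O(\delta^3)=\sum_ll^2\Delta_l+O(\delta^3).
\]
On the other hand, \eqref{specA} gives $\|A\|^2-\|A_*\|^2=O(\delta^4)$, that is,
\[
2\sum_l(A_*)_{ll}\Delta_l+\|\Delta\|^2+\|Z\|^2-\|Z_*\|^2=O(\delta^4).
\]
Therefore
\begin{equation}\label{key}
\Ec-\frac{\|Z\|^2}{2L}=\Ec_*-\frac{\|Z_*\|^2}{2L}+\frac{\|\Delta\|^2}{2L}+O(\delta\|\Delta\|+\delta^3).
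\end{equation}

\subsubsection{The ``only if'' part: third step}
We now show that the energy is small. Set $g_i=1-(G_i)_{ii}$, so that $\sum_iw_ig_i\le\Ec$. Since $\|G_i\|\le1$, the off-diagonal part of $G_i$ has squared norm at most $1-(1-g_i)^2\le2g_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Zbound}
\|Z\|\le\sqrt{2W\Ec}+O(\delta).
\end{equation}
Lemma \ref{pert}, equation \eqref{specA} and the bound $\|Z\|\le W$ give
\begin{equation}\label{Dbound}
\|\Delta\|\le2\sqrt k\,\|Z\|^2/L+O(\delta^2)\le\|Z\|+O(\delta^2).
\end{equation}
Inserting these bounds in \eqref{key} yields
\[
\Ec\le(2W/L)\,\Ec+O(\delta\sqrt\Ec+\delta^2).
\]
As $2W/L\le1/2$, it follows that $\Ec=O(\delta^2)$. Then $Z=O(\delta)$ by \eqref{Zbound}, and $\Delta=O(\delta^2)$ by the first inequality of \eqref{Dbound}. So \eqref{key} becomes
\begin{equation}\label{key2}
\Ec-\frac1L\sum_{i<j}Z_{ij}^2=\Ec_*-\frac1L\sum_{i<j}(Z_*)_{ij}^2+O(\delta^3).
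\end{equation}

\subsubsection{The ``only if'' part: fourth step}
To leading order, \eqref{key2} splits over the pairs $\{i,j\}$. For $i\ne j$, set
\[
x_{ij}=(G_i)_{ij},\qquad\eta_{ij}=(G_i)_{jj}-x_{ij}^2 .
\]
We have $\eta_{ij}\ge0$, since $x_{ij}^2\le(G_i)_{ii}(G_i)_{jj}$. Let $\mu_{ij}=(M_f)_{ij}$ if $f=\{i,j\}\in E$, and $\mu_{ij}=0$ otherwise. An off-diagonal entry of a projection has modulus at most $1/2$, so $|\mu_{ij}|\le\mu_{ij}^*$.

The bound $\Ec=O(\delta^2)$ gives $(G_i)_{jj}=O(\delta^2)$ for $j\ne i$. Hence $x_{ij}=O(\delta)$, and the entries of $G_i$ outside its $i$th row and column are $O(\delta^2)$. By \eqref{exc}, the off-diagonal entries of $M_f$, for $f\in E$, are $O(\delta^{1/2})$ except at the pair $f$ itself. Consequently,
\[
Z_{ij}=w_ix_{ij}+w_jx_{ji}+\delta\mu_{ij}+O(\delta^{3/2}).
\]
Define
\[
\varphi_{ij}(x,y,\mu)=(j-i)^2(w_ix^2+w_jy^2)-\frac1L(w_ix+w_jy+\delta\mu)^2 .
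\]
The left side of \eqref{key2} is at least
\[
\sum_{i\ne j}\eta_{ij}+\sum_{i<j}\varphi_{ij}(x_{ij},x_{ji},\mu_{ij})-O(\delta^{5/2}).
\]
By \eqref{omega}, the right side equals $\sum_{i<j}\varphi_{ij}(\theta_{ij},\theta_{ij},\mu_{ij}^*)+O(\delta^3)$.

For fixed $\mu$, the function $\varphi_{ij}$ has a critical point at $x=y=\delta\mu/D_{ij}$, with value $-(j-i)^2\delta^2\mu^2/D_{ij}$. For $\mu=\mu^*_{ij}$ this point is $(\theta_{ij},\theta_{ij})$. By the Cauchy--Schwarz inequality, the quadratic part of $\varphi_{ij}$ in $(x,y)$ is at least
\[
\Big((j-i)^2-\frac{w_i+w_j}L\Big)(w_ix^2+w_jy^2)\ge\frac12(x^2+y^2).
\]
Set $\xi_{ij}=\delta\mu_{ij}/D_{ij}$. Since $(j-i)^2/D_{ij}\ge1/L$, we conclude that
\begin{multline*}
\sum_{i\ne j}\eta_{ij}+\frac12\sum_{i<j}\big((x_{ij}-\xi_{ij})^2+(x_{ji}-\xi_{ij})^2\big)\\
+\frac{\delta^2}L\sum_{\{i,j\}\in E}\Big(\frac14-\mu_{ij}^2\Big)=O(\delta^{5/2}).
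\end{multline*}
All the terms on the left are nonnegative. In particular, $|\mu_{ij}|\ge1/4$ on $E$, and
\begin{equation}\label{concl}
\begin{gathered}
\eta_{ij}=O(\delta^{5/2})\quad\text{for all }i\ne j,\\
|x_{ij}+x_{ji}|\ge\frac\delta{2Lk^2}-O(\delta^{5/4})\quad\text{for }\{i,j\}\in E .
\end{gathered}
\end{equation}

\subsubsection{The ``only if'' part: fifth step}
It remains to extract the projections. The unit vector $y_i=G_ie_i/\|G_ie_i\|$ equals $e_i+\sum_{j\ne i}x_{ij}e_j+O(\delta^2)$. By \eqref{concl},
\begin{equation}\label{nonorth}
|\langle y_i,y_j\rangle|\ge\frac\delta{4Lk^2}\qquad\text{for }\{i,j\}\in E .
\end{equation}
The Cauchy--Schwarz inequality for the form $G_i$ gives
\[
\langle y_i,G_iy_i\rangle\ge\frac{\|G_ie_i\|^2}{(G_i)_{ii}}\ge(G_i)_{ii}+\sum_{j\ne i}x_{ij}^2=1-\sum_{j\ne i}\eta_{ij}=1-O(\delta^{5/2}).
\]

Let $U_i:\Rb^{p_im}\to\Rb^k\otimes\Rb^{qm}$ be an isometry onto the range of $\Pi_i$. The matrix $K_i=(y_i^t\otimes I)U_i$ is a contraction, and $\|K_i\|^2=p_im\langle y_i,G_iy_i\rangle$. Since $p_i\le q$, its polar decomposition provides an isometry $J_i:\Rb^{p_im}\to\Rb^{qm}$ such that $\langle J_i,K_i\rangle$ is the sum of the singular values of $K_i$. This sum is at least $\|K_i\|^2$. Hence
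\[
\|U_i-y_i\otimes J_i\|^2=2p_im-2\langle J_i,K_i\rangle=O(m\delta^{5/2}).
\]
For $i\ne j$ we have $U_i^tU_j=0$. As $U_i$ and $y_j\otimes J_j$ are isometries,
\[
|\langle y_i,y_j\rangle|\,\|J_i^tJ_j\|\le\|U_i-y_i\otimes J_i\|+\|U_j-y_j\otimes J_j\|=O(\sqrt m\,\delta^{5/4}).
\]
By \eqref{nonorth}, we get $\|J_i^tJ_j\|^2=O(m\delta^{1/2})\le\varepsilon m$ for $\{i,j\}\in E$. The projections $P_u=J_iJ_i^t$, where $i=8u-7$, have rank $r_um$ and satisfy (b). This proves Theorem \ref{enc}.

\subsection{Proof of the main theorem}
Given a Turing machine, take the game of Theorem \ref{mip}, and set
\[
q=200\ell^3,\qquad\varepsilon=1/(1600\ell^7).
\]
Say that $(x,a)$ and $(y,b)$ \emph{conflict} if $x=y$ and $a\ne b$, or if $\pi(x,y)>0$ and $(a,b)\in\Lambda_{xy}$. Consider all families of integers $r_{x,a}\in\{0,\dots,q-1\}$ such that
\begin{itemize}
\item $\sum_ar_{x,a}\ge q-\ell$ for every $x$;
\item $r_{x,a}=0$ whenever $(x,a)$ conflicts with itself.
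\end{itemize}
For each family, form the graph whose vertices are the pairs with $r_{x,a}>0$, two of them being adjacent if they conflict in either order. Theorem \ref{enc} turns each of these graphs into an admissible triple $(\bs,\bt,\gamma)$. We thus compute a finite list of triples from the machine.

\subsubsection{The machine halts}
Take a strategy with loss $0$ on $\mathbb C^\nu$, and regard it as acting on $\Rb^m$ with $m=2\nu$. Conflicting projections have product zero. Set
\[
r_{x,a}=\min\{q-1,\ \lfloor q\operatorname{rank}(P_{x,a})/m\rfloor\},
\]
the ranks being real. This family is among those considered. The projection $P_{x,a}\otimes I_q$ on $\Rb^{qm}$ has a subprojection of rank $r_{x,a}m$, and conflicting subprojections still have product zero. By Theorem \ref{enc}(a), one triple of the list is of type (i).

\subsubsection{The machine does not halt}
We claim that every triple of the list is of type (ii). Otherwise, Theorem \ref{enc}(b) gives projections $P_{x,a}$ of ranks $r_{x,a}m$ on some $\Rb^{qm}$, where we set $P_{x,a}=0$ if $r_{x,a}=0$. Write $\|\cdot\|_2=\|\cdot\|/\sqrt{qm}$. Then $\|P_{x,a}P_{y,b}\|_2\le\sqrt\varepsilon$ for all conflicting pairs.

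Fix $x$ and let $H=\sum_aaP_{x,a}$. Cut $\Rb$ into $\ell$ intervals at $3/2,5/2,\dots,\ell-1/2$, and let $P'_{x,a}$ be the spectral projection of $H$ for the interval containing $a$. Then $\sum_aP'_{x,a}=I$, and
\[
\|(I-P'_{x,a})P_{x,a}\|_2\le2\|(H-aI)P_{x,a}\|_2\le2\ell^2\sqrt\varepsilon .
\]
It follows that
\begin{align*}
\sum_a\|P_{x,a}-P'_{x,a}\|_2^2&=1-\frac1q\sum_ar_{x,a}+2\sum_a\|(I-P'_{x,a})P_{x,a}\|_2^2\\
&\le\frac\ell q+8\ell^5\varepsilon=\frac1{100\ell^2}.
\end{align*}
So $\|P'_{x,a}P'_{y,b}\|_2\le\sqrt\varepsilon+1/(5\ell)\le1/(4\ell)$ for all conflicting pairs. The strategy $(P'_{x,a})$ therefore has loss at most $1/16$, which contradicts Theorem \ref{mip}.

\subsubsection{Conclusion}
Suppose that a recursively enumerable set contains all admissible triples of type (ii) and none of type (i). Then a machine does not halt exactly when its whole finite list lies in that set. The machines that do not halt would be recursively enumerable, which is false. This proves Theorem \ref{main}.

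\subsection{Proof of the corollary}
For (1), consider the triples for which the algorithm lists a number smaller than the algebraic number $\langle\bs[1]^{(2)},\bt[1]^{(2)}\rangle$. They form a recursively enumerable set with no admissible triple of type (i). By Theorem \ref{main}, this set misses a triple of type (ii).

For (2), the equality $V(\bs[m],\bt[m])=B(\bs,\bt)$ is decidable for each $m$ by Tarski's theorem \cite{Tarski}. A computable bound on $m$ would thus decide (i).

For (3), let $\sigma(\Xc)=\bs[m]$ and $\sigma(\Yc)=\bt[m]$. By \eqref{cw}, we have $\langle\cdot,\Yc\rangle\le F_m$. So $\Yc$ is a subgradient of the norm $F_m$ at $\Xc$ if and only if $\langle\Xc,\Yc\rangle=F_m(\Xc)=B(\bs,\bt)$. The question in (3) is therefore whether (i) holds.

\subsection{Proof of NP-hardness}
We reduce from graph $3$-colouring, using triangular prisms as in \cite{Peeters}. A prism consists of two triangles joined by a perfect matching. Given a graph, add a new triangle $o_1,o_2,o_3$. For each original vertex $u$ and each $l\in\{1,2,3\}$, add four new vertices that form a prism with $u$ and $o_l$, in which $u$ and $o_l$ are not adjacent. Apply Theorem \ref{enc} to the enlarged graph with $q=3$, all $r_u=1$, and a small absolute constant $\varepsilon$. Set $s=\bs[1]$ and $t=\bt[1]$.

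Any choice of colours for two nonadjacent vertices of a prism extends to a proper $3$-colouring of the prism. So a $3$-colouring of the original graph extends to the enlarged one. Assigning $e_le_l^t$ to the colour $l$, we get $V(s,t)=B(s,t)$.

Conversely, suppose that $V(s,t)>B(s,t)-\gamma$. Theorem \ref{enc}(b) gives unit vectors $z_u\in\Rb^3$ with $\langle z_u,z_v\rangle^2\le\varepsilon$ along the edges. If $\varepsilon$ were zero, the scalar products between the two triangles of a prism would form a $3\times3$ orthogonal matrix with zero diagonal. Orthogonality of its rows leaves at most one nonzero entry in each column, so all entries would be $0$ or $\pm1$. By compactness, we can fix $\varepsilon<1/2$ so that, for every original vertex $u$,
\[
\langle z_u,z_{o_l}\rangle^2\notin(0.01,\,0.99)\quad(l=1,2,3),\qquad\sum_l\langle z_u,z_{o_l}\rangle^2\ge\frac12 .
\]
Give $u$ a colour $l$ with $\langle z_u,z_{o_l}\rangle^2\ge0.99$. Two vertices of the same colour have $|\langle z_u,z_v\rangle|\ge0.98$, so they are not adjacent. The original graph is thus $3$-colourable, and Theorem \ref{np} is proved.

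\end{document}
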